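# Nearly Resolution-Free Convergence of Stochastic Gradient Descent for U-Net Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Known guarantees for Stochastic Gradient Descent (SGD) in score-based generative models deteriorate with the number of pixels. We study SGD on $N\times N$ images for U-Nets made of multiresolution skip branches and an arbitrary deep trunk. The data are only assumed stationary and sub-Gaussian, with the inverse-square power spectrum of natural images. We prove that after $\exp(\operatorname{polylog}(\varepsilon^{-1}\log N))$ iterations, the network is within $\varepsilon$ of every measurable denoiser whose receptive radius is proportional to the noise level. For non-Gaussian gradient Gibbs fields, whose correlations span the whole image, this gives an end-to-end guarantee. After $\exp(\operatorname{polylog}(k\varepsilon^{-1}\log N))$ iterations, the joint law of any $k$ generated pixels is $\varepsilon$-accurate in total variation. The analysis selects the loss weighting $\lambda(t)=\sigma_t^2$. We show that no smaller exponent controls the generation error, and that quasi-polynomial dependence on $1/\varepsilon$ is necessary under our assumptions.

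## 1 Introduction

Diffusion models (Ho et al., 2020; Song et al., 2021) are trained by running a stochastic gradient method on a weighted denoising loss, usually with a U-Net. This works on images with millions of pixels and correlations at every scale. A theory of training should explain why neither feature is prohibitive.

Current optimization results do not. Han et al. (2024) analyze gradient descent for two-layer networks through the Neural Tangent Kernel. Strasman, Surendran and Le Corff (2026), whose paper is our starting point, treat stochastic gradients and sub-Gaussian data, and track the effect of the loss weighting. Their network is fully connected, with width polynomial in the dimension. Their bound contains a term that does not decrease with the number of iterations, and their sampling guarantee has a Grönwall factor that is exponential unless the learned dynamics contract. They leave U-Nets as an open problem.

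Other works exploit spatial structure. Mei (2024) shows that U-Nets approximate the denoisers of tree models. Gottwald et al. (2025) prove dimension-independent bounds, including bounds on marginals, for local networks and strongly log-concave Markov fields. Both study empirical risk minimizers. The localization bound of Gottwald et al. also requires a radius of the order of the condition number, which is $N^2$ for the fields considered here. Xi (2026) controls patch marginals under assumptions on the error along generated trajectories. Guth et al. (2022) study multiscale sampling, and Del Bono et al. (2026) study the slowing down of training near criticality in a Gaussian model. Receptive fields that grow with the noise were observed by Kamb and Ganguli (2025) and studied by Hunt et al. (2026). Williams et al. (2023) relate pooling to the removal of noise-dominated frequencies. To our knowledge, no earlier result trains a diffusion model on a nonparametric class of long-range correlated images in $N^{o(1)}$ iterations.

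This paper makes three contributions.

- **Training.** For every stationary sub-Gaussian distribution with an inverse-square spectrum, SGD competes with all denoisers whose receptive radius is proportional to the noise level (Theorem 3.1). These competitors are arbitrary functions of up to $N^2$ pixels. We assume no density, smoothness, log-concavity or Markov property. At fixed accuracy, $\exp((\log\log N)^{O(1)})$ iterations suffice.
- **Generation.** For gradient Gibbs fields we control the approximation, optimization, statistical and discretization errors together (Theorem 3.2). No Lipschitz or contraction property of the trained network is needed.
- **Sharpness.** The exponent in $\lambda(t)=\sigma_t^2$ cannot be lowered, and no algorithm has sample complexity polynomial in $1/\varepsilon$ under our assumptions (Section 4).

## 2 Notation and Background

### 2.1 Notation

Let $N\ge4$ be a power of two, $\mathbb T=(\mathbb Z/N\mathbb Z)^2$ and $d=N^2$. Images are vectors in $\mathbb R^{\mathbb T}$, and $\|\cdot\|$ is the Euclidean norm. We write $o$ for the origin of $\mathbb T$, $|i-l|$ for the $\ell^\infty$ distance, $\mathbb B(i,R)$ for the corresponding ball, and $\Delta$ for the nearest-neighbor Laplacian. For $S\subset\mathbb T$, $x_S$ is a restriction and $\pi_S$ is a marginal. The map $\operatorname{clip}_B$ projects each coordinate onto $[-B,B]$.

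A random vector $\xi$ is *$\Sigma$-sub-Gaussian* if $\mathbb Ee^{\langle v,\xi\rangle}\le e^{\langle v,\Sigma v\rangle/2}$ for all $v$. Such a vector is centered. Constants $c,C>0$ may change from line to line and depend only on the constants in the assumptions, never on $N$.

### 2.2 Score-based Generative Models

**Forward process.** Let $X\sim\pi$, and let $Z$ be an independent standard Gaussian image. We use the variance-exploding process with $\sigma_t^2=t$. At noise level $\sigma$, the observation $Y=X+\sigma Z$ has law $\pi^\sigma$. The denoiser is $D_\sigma(y)=\mathbb E[X\mid Y=y]$, and the score is $(D_\sigma(y)-y)/\sigma^2$. To each noise level we attach the length
$$s(\sigma)=\min\{N,\max\{1,\sigma\}\}.$$

**Sampler.** Fix a terminal signal-to-noise ratio $U\ge1$ and an accuracy $\eta\le1/(U\log N)$. Set
$$\rho=\log^2(1/\eta),\qquad B=\sqrt{\rho\log N}.$$
Starting from $u_0=0$, define
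$$\sigma_j=u_j^{-1/2},\qquad s_j=s(\sigma_j),\qquad h_j=\eta^2/s_j^2,\qquad u_{j+1}=u_j+h_j ,$$
and stop at the first $K$ with $u_K\ge U$. The grid is geometric on $[N^{-2},1]$ and uniform elsewhere, so $K\le C\eta^{-2}(U+\log N)$. Given denoisers $f=(f_j)_{1\le j<K}$ and $f_0=0$, the DDPM sampler is
$$\Xi_0=0,\qquad \Xi_{j+1}=\Xi_j+h_jf_j(\Xi_j/u_j)+\sqrt{h_j}\,Z_j ,\tag{1}$$
with independent standard Gaussian $Z_j$. The generated law $\hat\pi$ is the law of $\Xi_K/u_K$ for fixed $f$.

**Score matching.** Define the per-pixel errors
$$\mathcal E_j(f)=\frac1d\,\mathbb E\|f_j(X+\sigma_jZ)-D_{\sigma_j}(X+\sigma_jZ)\|^2,\qquad \mathcal L(f)=\frac1{K-1}\sum_{j=1}^{K-1}\mathcal E_j(f).$$
Under the change of variables $u=1/t$, the sum
$$\mathcal L_a(f)=\sum_{j=1}^{K-1}h_js_j^a\,\mathcal E_j(f)\tag{2}$$
discretizes the per-pixel score matching loss with weighting $\lambda(t)=s(\sigma_t)^a$. The case $a=0$ is the likelihood weighting. Our objective $\mathcal L$ is proportional to $\mathcal L_2$, so it has $\lambda(t)=\sigma_t^2$ for $1\le\sigma_t\le N$. All exponents refer to the clock $\sigma_t^2=t$.

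## 3 U-Nets Trained by SGD: A Multiscale Approach

### 3.1 Setting

**Pooling.** Let $b_j$ be the largest power of two not exceeding $\max\{1,\eta^3s_j\}$. At level $j$, tile $\mathbb T$ by square blocks of side $b_j$. The *patch* $\mathcal P$ of a block $Q$ is the square of $(2\lceil\rho s_j/b_j\rceil+1)^2$ blocks centered at $Q$, or all of $\mathbb T$ if this square does not fit. For $i\in Q$ and small $\eta$,
$$\mathbb B(i,\rho s_j)\subset\mathcal P\subset\mathbb B(i,3\rho s_j),\qquad|\mathcal P|\le25\rho^2s_j^2 ,\tag{3}$$
and $\mathcal P$ contains $M\le100\rho^2\eta^{-6}$ blocks.

For an image $y$, let $\mathsf x_Q\in\mathbb R^{M+1}$ list the averages of $y$ on these blocks, ordered by their offset from $Q$, followed by the average of $y$ on $\mathcal P$. With $\bar M=\lceil\eta^{-7}\rceil$, the normalized and padded input is
$$\mathsf z_Q=\bar M^{-1}\big(\operatorname{clip}_1(\eta^5\mathsf x_Q),0,\dots,0,1\big)\in\mathbb R^{\bar M},\qquad\|\mathsf z_Q\|_1\le1 .$$

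**Neural network parameterization.** For a pixel $i\in Q$, set
$$f_j(y)_i=\frac1{\sqrt m}\big\langle a_j,\operatorname{ReLU}(W\mathsf z_Q)\big\rangle+\big\langle v_j,\Psi_\omega(y,j)_i\big\rangle .\tag{4}$$
The first term is a skip branch: average pooling, a convolution with $m$ filters $W\in\mathbb R^{m\times\bar M}$, a ReLU, a $1\times1$ convolution, and upsampling. It parallels the input and output pyramids of NCSN++ (Song et al., 2021).

The second term is the trunk. The map $\Psi_\omega$ is any measurable feature map with $\|\Psi_\omega(y,j)_i\|\le1$, for example a U-Net of any depth followed by a pixelwise normalization. The output weights $(a_j,v_j)$ depend on the noise level, while $W$ and $\omega$ are shared.

**Stochastic Gradient Descent.** The output weights start at zero and $\omega$ starts anywhere. The filters have a sparse initialization: the entries of $W^{(0)}$ are independent, equal to zero with probability $1-1/\bar M$, and uniform on $[-1,1]$ otherwise.

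At iteration $l=0,\dots,n-1$, draw a fresh pair $(X,Z)$ and a uniform $j\in\{1,\dots,K-1\}$. Update all parameters simultaneously by a gradient step of size $\gamma=n^{-1/2}$ on
$$\ell_l=\frac1{2d}\|f_j(X+\sigma_jZ)-X\|^2 .$$
The result is $\hat f=\operatorname{clip}_B f^{(J)}$, where $f^{(J)}$ is the network at an independent uniform iteration $J\in\{0,\dots,n-1\}$.

### 3.2 Convergence Result

**Assumption 1.** The law $\pi$ is translation invariant and $\Gamma$-sub-Gaussian, where $\Gamma=\nu^2(N^{-2}I-\Delta)^{-1}$ for a constant $\nu\ge1$.

The eigenvalues of $\Gamma$ decay as the inverse square of the frequency, like the power spectrum of natural images (Ruderman and Bialek, 1994). The assumption is preserved under arbitrary mixtures. It holds for the Gibbs fields of Section 3.3. It also holds for the zero-field Ising model at every finite temperature, including the critical one. For that model, apply Gaussian domination (Fröhlich et al., 1976) to the nonconstant modes and Hoeffding's lemma to the constant mode, and combine them by Cauchy–Schwarz.

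The excess risk of the best denoiser with receptive radius $rs(\sigma)$ is
$$\mathcal R(\sigma,r)=\mathbb E\big|\mathbb E[X_o\mid Y]-\mathbb E[X_o\mid Y_{\mathbb B(o,rs(\sigma))}]\big|^2 .$$
Thus $\mathcal L_{\rm loc}=\frac1{K-1}\sum_{j=1}^{K-1}\mathcal R(\sigma_j,\rho)$ is the minimum of $\mathcal L$ over all measurable denoisers with receptive radii $\rho s_j$.

**Theorem 3.1.** *Suppose that Assumption 1 holds. There are a universal constant $C_0$ and a constant $\eta_0(\nu)>0$ such that, if $\eta\le\eta_0$, $n\ge\exp(\rho^{C_0})$ and $m\ge n^2$, then*
$$\big(\mathbb E\,\mathcal L(\hat f)\big)^{1/2}\le\mathcal L_{\rm loc}^{1/2}+\eta .$$

The resolution affects the iteration count only through the constraint $\eta\le1/(U\log N)$. The competitors need not have a small norm in any kernel space, or any regularity at all.

**Sketch of proof.** First, an information inequality shows that pooling loses almost nothing for every distribution satisfying Assumption 1. This reduces up to $N^2$ variables to $\operatorname{poly}(1/\eta)$ variables.

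Generic approximation in that many variables would still cost $\exp(\operatorname{poly}(1/\eta))$. However, for $\sigma\ge1$, a pooled patch with its mean removed has total signal-to-noise ratio $\operatorname{polylog}(1/\eta)$. We show that a posterior mean is then close to a polynomial of polylogarithmic degree, in any dimension. For $\sigma<1$, the patch has only polylogarithmically many pixels. In both cases the denoiser is close to a sum of functions of few variables, which the initial filters can represent.

Finally, the regret inequality for the output weights holds however the trunk moves, so the trunk never has to be linearized. Appendix A gives the details.

### 3.3 Generation Error

Call a family $(f_j)$ *scale-local* if:

- $f_j(y)_i$ depends only on $y_{\mathbb B(i,3\rho s_j)}$;
- $f_j$ commutes with translations by $b_j'\mathbb Z^2$, for some power of two $b'_j\le s_j$.

The skip branch in (4) is scale-local. For small $\eta$, so is a convolutional U-Net with pixelwise normalization and boundedly many fixed-size circular convolutions per resolution, provided that its resolutions coarser than $s_j$ are switched off at level $j$.

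**Assumption 2.** There is $C_1$ such that $\mathcal R(\sigma,r)\le C_1(\log N)^2e^{-r/C_1}$ for all $\sigma>0$ and $r\ge1$.

Our main example is the nonparametric class of *gradient Gibbs fields*
$$\pi(\mathrm dx)\propto\exp\Big(-\sum_{i\in\mathbb T}V(x_{i+\square})-\frac{\|x\|^2}{2N^2}\Big)\mathrm dx,\qquad\square=\{0,\dots,r_0\}^2,\quad 1\le r_0<N.\tag{5}$$
Here $V$ is an unknown $C^2$ function, invariant under the addition of constants. It satisfies $\kappa^{-1}P_0\preceq\nabla^2V\preceq\kappa P_0$, where $P_0$ is the projection that subtracts the mean.

The class includes the uniformly convex Ginzburg–Landau $\nabla\phi$ models. The Cramér–Rao and Brascamp–Lieb inequalities show that the covariance of (5) is comparable to $(N^{-2}I-\Delta)^{-1}$. Its correlations therefore span the image, and its condition number is of order $N^2$.

**Proposition 3.1.** *The fields (5) satisfy Assumptions 1 and 2, with constants depending only on $\kappa$ and $r_0$. Moreover, $\mathrm{KL}(\pi_S\|\pi^\sigma_S)\le C|S|\sigma^2$ for every $S\subset\mathbb T$.*

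**Theorem 3.2.** *Suppose that Assumptions 1 and 2 hold and that the trunk is scale-local. Let $1\le k\le d$ and $\varepsilon\le\varepsilon_0$, where $\varepsilon_0>0$ depends only on the constants of the data model. Set*
$$\Theta=\frac{k\log N}{\varepsilon},\qquad U=\Theta^3,\qquad\eta=\Theta^{-12}.$$
*There is a universal constant $C_0'$ such that, if $n\ge\exp\big((\log\Theta)^{C_0'}\big)$ and $m\ge n^2$, then the sampler (1) driven by $\hat f$ satisfies*
$$\mathbb E\max_{|S|\le k}\mathrm{TV}\big(\pi^{\sigma_K}_S,\hat\pi_S\big)\le\varepsilon .$$
*For the fields (5), the same bound holds with $\pi$ in place of $\pi^{\sigma_K}$.*

The pixels of $S$ may be arbitrarily far apart. For fixed $k$ and $\varepsilon$, the number of iterations, of training images, and of parameters outside the trunk can all be taken to be $\exp((\log\log N)^{O(1)})$. The sampler takes $\operatorname{polylog}N$ steps. For $k=d$, the theorem learns the law of the whole image with $\exp(\operatorname{polylog}(d/\varepsilon))$ iterations.

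To pass from the loss to generation, we adapt the entropy hierarchy of Lacker et al. (2024) to an interaction range that changes with the noise level.

**Proposition 3.2.** *Under Assumption 1, every scale-local family $f$ with values in $[-B,B]^{\mathbb T}$ satisfies, for all $S\subset\mathbb T$,*
$$\mathrm{KL}\big(\pi_S^{\sigma_K}\,\|\,\hat\pi_S\big)\le C|S|\,\rho^8(U\log N)^5\big(\mathcal L(f)+\eta^2\big).$$

The proof explains the weighting. An output pixel is affected by errors made at noise level $\sigma$ on about $s(\sigma)^2$ pixels, up to logarithmic factors. The likelihood weighting must therefore be multiplied by $s(\sigma)^2$. This agrees qualitatively with the practice of emphasizing higher noise at higher resolution (Hoogeboom et al., 2023).

## 4 Lower Bounds

**Proposition 4.1.** *Let $0\le a<2$, $U=1$, $\eta=1/N$ and $N\to\infty$. There are a law $\pi$ satisfying Assumptions 1 and 2 and a scale-local family $f$ with values in $[0,1]^{\mathbb T}$ such that*
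$$\mathcal L_a(f)\le N^{a-2+o(1)}\qquad\text{and}\qquad\mathrm{TV}\big(\pi^{\sigma_K}_{\{o\}},\hat\pi_{\{o\}}\big)\ge1/3 .$$

Thus Proposition 3.2 fails for every exponent $a<2$, including the likelihood weighting, even if a factor $N^{o(1)}$ is allowed.

**Proposition 4.2.** *Let $N$ be large, $\varepsilon=e^{-N}/20$ and $k=d$. Suppose that an algorithm attains the accuracy of Theorem 3.2 for every $\pi$ satisfying Assumptions 1 and 2 with $\nu^2=18$ and $C_1=1$. Then it needs at least $\exp(c\log^2\Theta)$ samples.*

The quasi-polynomial form of Theorem 3.2 is therefore optimal for this class, apart from the value of $C_0'$.

## 5 Discussion

With multiresolution skip branches, the number of SGD iterations needed for local accuracy is almost independent of the resolution, even when correlations span the image. The weighting $\sigma_t^2$ is the smallest power weighting for which the per-pixel loss controls local statistics.

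The result has several limits. The trunk may be arbitrarily deep and is trained, but the guarantee comes from the skip branches, and we do not show that depth improves the rate. We use fresh samples, a sparse initialization, and separate output weights for each noise level. The exponent $C_0$ is large. Finally, Assumption 2 is verified here for convex interactions. Theorem 3.1 also covers systems such as the critical Ising model, for which a corresponding generation guarantee remains open.

## References

- H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 22, 1976.
- J. M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Commun. Math. Phys.*, 34, 1973.
- L. M. Del Bono, G. Biroli, P. Charbonneau, and M. Gabrié. Critical slowing down in training diffusion models. arXiv:2605.12597, 2026.
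- J. Fröhlich, B. Simon, and T. Spencer. Infrared bounds, phase transitions and continuous symmetry breaking. *Commun. Math. Phys.*, 50, 1976.
- K. Gatmiry, J. Kelner, and H. Lee. Learning mixtures of Gaussians using diffusion models. *COLT*, 2025.
- G. A. Gottwald, S. Liu, Y. Marzouk, S. Reich, and X. T. Tong. Localized diffusion models. arXiv:2505.04417, 2025.
- F. Guth, S. Coste, V. De Bortoli, and S. Mallat. Wavelet score-based generative modeling. *NeurIPS*, 2022.
- Y. Han, M. Razaviyayn, and R. Xu. Neural network-based score estimation in diffusion models: Optimization and generalization. *ICLR*, 2024.
- J. Ho, A. Jain, and P. Abbeel. Denoising diffusion probabilistic models. *NeurIPS*, 2020.
- E. Hoogeboom, J. Heek, and T. Salimans. Simple diffusion: End-to-end diffusion for high resolution images. *ICML*, 2023.
- H. Hunt, M. Kamb, and S. Ganguli. An exact information theory of generalization phase transitions in Bayesian diffusion models. arXiv:2607.08041, 2026.
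- M. Kamb and S. Ganguli. An analytic theory of creativity in convolutional diffusion models. *ICML*, 2025.
- D. Lacker, L. C. Yeung, and F. Zhou. Quantitative propagation of chaos for non-exchangeable diffusions via first-passage percolation. arXiv:2409.08882, 2024.
- D. Lacker and F. Zhou. A hierarchical entropy method for the delocalization of bias in high-dimensional Langevin Monte Carlo. Preprint, 2025.
- R. S. Liptser and A. N. Shiryaev. *Statistics of Random Processes I*. Springer, 2001.
- S. Mei. U-Nets as belief propagation. arXiv:2404.18444, 2024.
- A. Rahimi and B. Recht. Weighted sums of random kitchen sinks. *NeurIPS*, 2008.
- D. L. Ruderman and W. Bialek. Statistics of natural images: Scaling in the woods. *Phys. Rev. Lett.*, 73, 1994.
- O. Shamir. Are ResNets provably better than linear predictors? *NeurIPS*, 2018.
- Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon, and B. Poole. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.
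- S. Strasman, S. Surendran, and S. Le Corff. Non-asymptotic convergence of stochastic gradient descent in score-based generative models. arXiv:2607.04775, 2026.
- C. Williams, F. Falck, G. Deligiannidis, C. Holmes, A. Doucet, and S. Syed. A unified framework for U-Net design and analysis. *NeurIPS*, 2023.
- W. Xi. When do local score models extrapolate across size? A diagnostic theory and benchmark. arXiv:2606.09705, 2026.

## A Proof of Theorem 3.1

Throughout, $\eta$ is sufficiently small. A quantity is *moderate* if it is at most $\exp(\rho^{c_0})$, where the universal exponent $c_0$ may increase finitely many times. We use two comparisons repeatedly: $e^{-c\rho}$ is smaller than any fixed power of $\eta$, and $e^{-c/\eta}$ is smaller than the inverse of any moderate quantity. Mutual information is written $\mathsf I$.

### A.1 Preliminary Estimates

**Lemma A.1.** *Let $\Pi$ be the orthogonal projection onto images that are constant on blocks of side $b$.*

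1. *$\Gamma_{ii}\le C\log N$.*
2. *$(I-\Pi)\Gamma(I-\Pi)\preceq Cb^2I$.*
3. *Let $\mathcal P$ be a square of $M$ blocks, and let $\Pi'$ project onto the block-constant images supported on $\mathcal P$ with zero sum. Then $\operatorname{tr}(\Pi'\Gamma\Pi')\le C|\mathcal P|\log(eM)$.*

*Proof.* The Fourier expansion gives $\Gamma_{ii}\le C\sum_{p\in\mathbb Z^2,\,|p|\le N}(1+|p|^2)^{-1}$, which proves (1).

For the other claims, write
$$\langle v,\Gamma v\rangle=\sup_x\{2\langle v,x\rangle-\langle x,\Gamma^{-1}x\rangle\}.$$
The supremum increases when we remove the mass term, or some edges, from $\Gamma^{-1}$. The $l$-th nonzero Laplacian eigenvalue of an $a\times a$ grid graph is at least $cl/a^2$. Keeping only the edges inside blocks proves (2). Keeping only the grid edges inside $\mathcal P$ and applying Ky Fan's principle bounds the trace in (3) by $C\sum_{l<M}|\mathcal P|/l$. ∎

By part (1) and the sub-Gaussian tail of $X_i$,
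$$\mathbb E(|X_i|-B)_+^2\le Ce^{-c\rho}\log N\le\eta^{10}.\tag{6}$$

**Lemma A.2.** *Let $\xi$ be a $\Sigma$-sub-Gaussian function of $X$.*

1. *If $\operatorname{tr}\Sigma\le T$, then $\mathbb P(\|\xi\|^2>xT)\le2e^{-x/4}$.*
2. *For any random variable $\mathcal V$, $\mathbb E\|\mathbb E[\xi\mid\mathcal V]\|^2\le2\|\Sigma\|_{\rm op}\,\mathsf I(X;\mathcal V)$.*

*Proof.* For an independent standard Gaussian $Z'$,
$$\mathbb Ee^{\|\xi\|^2/4T}=\mathbb Ee^{\langle Z',\xi\rangle/\sqrt{2T}}\le\det(I-\Sigma/2T)^{-1/2}\le\sqrt2 .$$
Markov's inequality gives (1). The variational formula for relative entropy gives
$$\langle v,\mathbb E[\xi\mid\mathcal V]\rangle\le\mathrm{KL}(\operatorname{Law}(X\mid\mathcal V)\|\pi)+\tfrac12\|\Sigma\|_{\rm op}\|v\|^2 .$$
Optimizing in $v$ and averaging gives (2). ∎

### A.2 Pooling Error

Fix a level $j$ and omit its index. Let $\bar X_Q$ be the average of $X$ on $Q$, and compute $\mathsf x_Q$ from $Y$. Define $g_Q=\mathbb E[\bar X_Q\mid\mathsf x_Q]$, and let $g$ be the image equal to $g_Q$ on each block $Q$.

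**Lemma A.3.** $\big(\frac1d\mathbb E\|D_\sigma(Y)-g\|^2\big)^{1/2}\le\mathcal R(\sigma,\rho)^{1/2}+\eta^{3/2}$.

*Proof.* For $i\in Q$, decompose $D_\sigma(Y)_i-g_Q$ as
$$\big(\mathbb E[X_i|Y]-\mathbb E[X_i|Y_{\mathcal P}]\big)+\big(\mathbb E[X_i|Y_{\mathcal P}]-\mathbb E[X_i|\mathsf x_Q]\big)+\mathbb E[X_i-\bar X_Q|\mathsf x_Q].\tag{7}$$
By (3) and stationarity, the first term has second moment at most $\mathcal R(\sigma,\rho)$. If $b=1$, the other two terms vanish. Assume $b>1$, so that $s\le\sigma$ and $b/\sigma\le\eta^3$. We use the Gaussian channel bound
$$\mathsf I(X;Y_A)\le\frac{\mathbb E\|X_A\|^2}{2\sigma^2}\le\frac{C|A|\log N}{\sigma^2}.$$

*Third term.* By Jensen's inequality and Lemmas A.1(2) and A.2(2), its second moment, averaged over all pixels, is at most
$$\frac1d\mathbb E\big\|\mathbb E[(I-\Pi)X\mid Y]\big\|^2\le\frac{Cb^2}d\,\mathsf I(X;Y)\le C\eta^6\log N .$$

*Second term.* Let $\xi=\sigma^{-1}((I-\Pi)X)_{\mathcal P}$ and $y=\sigma^{-1}((I-\Pi)Y)_{\mathcal P}$. The pair $(\mathsf x_Q,y)$ carries the same information as $Y_{\mathcal P}$. Using independent auxiliary randomness, draw a sign $\varsigma$ with $\mathbb E[\varsigma\mid X]=\operatorname{clip}_B(X_i)/B$, and set $\mathcal V=(\mathsf x_Q,\varsigma)$.

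The noise $y-\xi$ is standard Gaussian on a subspace and is independent of $(X,\mathcal V)$. Denote its law by $\mathsf g$. Given $\mathcal V$, the logarithm of the density of $y$ with respect to $\mathsf g$ has gradient $\mathbb E[\xi\mid\mathcal V,y]$. The Gaussian logarithmic Sobolev inequality, followed by Lemmas A.1(2) and A.2(2), gives
$$
\begin{aligned}
\mathsf I(\varsigma;y\mid\mathsf x_Q)&\le\mathsf I(\mathcal V;y)\le\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(y\mid\mathcal V)\|\mathsf g\big)\le\tfrac12\mathbb E\|\mathbb E[\xi\mid\mathcal V,y]\|^2\\
&\le C\eta^6\,\mathsf I(X;Y_{\mathcal P},\varsigma)\le C\eta^6\big(\mathsf I(X;Y_{\mathcal P})+\log2\big)\le C\eta^6\rho^2\log N .
\end{aligned}
$$
By Pinsker's inequality,
$$\mathbb E\big|\mathbb E[\varsigma|Y_{\mathcal P}]-\mathbb E[\varsigma|\mathsf x_Q]\big|^2\le2\,\mathsf I(\varsigma;y\mid\mathsf x_Q).$$
Multiply by $B^2$ and remove the clipping with (6). The second term of (7) then has second moment at most $C\rho^3\eta^6\log^2N\le C\rho^3\eta^4$. The triangle inequality completes the proof. ∎

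### A.3 Polynomial Approximation of Posterior Means

Gatmiry et al. (2025) approximate scores of Gaussian mixtures by polynomials, using extrapolation from smoothed versions of the score. We follow that idea. A complex-analytic estimate makes the extrapolation uniform, and a Gaussian domination step handles unbounded signals.

**Lemma A.4.** *Let $L,T\ge1$. In a Euclidean space, let $z=\xi+Z$, where $\xi$ is $\Sigma$-sub-Gaussian, $\operatorname{tr}\Sigma\le T$, and $Z$ is an independent standard Gaussian. Let*
$$F(y)=\frac{\int\zeta e^{\langle y,x\rangle}\mu(\mathrm dx,\mathrm d\zeta)}{\int e^{\langle y,x\rangle}\mu(\mathrm dx,\mathrm d\zeta)},$$
*where $\mu$ is a nonzero finite measure on $\{\|x\|\le L,\ |\zeta|\le1\}$. For every integer $q\ge1$, there is a polynomial $P$ of degree at most $CL^2q^3T(q+T)$ such that*
$$\|F(z)-P(z)\|_{L_2}\le5\cdot2^{-q},\qquad\|P(Z)\|_{L_2}\le2^qe^{T/4}.$$

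*Proof. Step 1: extrapolation.* Fix $y$, and let $\mu_y$ be the probability measure proportional to $e^{\langle y,x\rangle}\mu$. For a standard Gaussian $Z'$ and $r=1/(20L\sqrt q)$, set
$$\varphi(t)=F(y+tZ'),\qquad\Upsilon=\int\big(e^{r|\langle Z',x\rangle|}-1\big)\,\mathrm d\mu_y .$$
For a scalar standard Gaussian $G$, Minkowski's and Hölder's inequalities give
$$\|\Upsilon\|_{L_q}\le rL\|G\|_{L_{2q}}\|e^{rL|G|}\|_{L_{2q}}\le2rL\sqrt q\,e^{qr^2L^2}\le1/8 .$$
Hence $\mathbb P(\Upsilon>1/2)\le4^{-q}$.

On $\{\Upsilon\le1/2\}$, write $\varphi$ as a ratio of integrals against $\mu_y$. For complex $|t|\le r$, the denominator has modulus at least $1/2$ and the numerator has modulus at most $3/2$. Cauchy's estimate gives $|\varphi^{(q)}|\le3\,q!\,(2/r)^q$ on $[0,r/2]$. With $\delta=r/(4q)$, it follows that
$$\Big|\sum_{l=0}^q(-1)^l\binom ql\varphi(l\delta)\Big|\le3\,q!\,(2\delta/r)^q\le3\cdot2^{-q}.$$
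On the complementary event the sum is at most $2^q$ in absolute value. Averaging over $Z'$ yields $\sup_y|F-F_1|\le4\cdot2^{-q}$, where
$$F_1(y)=\sum_{l=1}^q(-1)^{l+1}\binom ql\mathbb EF(y+l\delta Z').$$
Every term is smoothed with variance at least $\delta^2$. Thus $F_1(y)=\mathbb EF_2(y+\delta Z')$ for a function $F_2$ with $|F_2|\le2^q$.

*Step 2: Hermite truncation.* Let $y\sim\mathsf g_\Sigma:=\mathcal N(0,I+\Sigma)$. In an eigenbasis of $\Sigma$, the coordinates of $y$ and $y+\delta Z'$ form independent Gaussian pairs. Their correlations are at most $(1+\delta^2/2T)^{-1/2}\le e^{-\delta^2/8T}$.

By Mehler's formula, conditioning on $y$ multiplies each Hermite coefficient of degree $p$ by a factor at most $e^{-p\delta^2/8T}$. The degree-$p$ truncation $P$ of $F_1$ therefore satisfies
$$\|F_1-P\|_{L_2(\mathsf g_\Sigma)}\le2^qe^{-p\delta^2/8T},\qquad\|P\|_{L_2(\mathsf g_\Sigma)}\le2^q .$$

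*Step 3: change of measure.* For any $v$,
$$\mathbb Ee^{\langle y,\xi\rangle-\|\xi\|^2/2}\le e^{\|y-v\|^2/2}\,\mathbb Ee^{\langle v,\xi\rangle}\le e^{\|y-v\|^2/2+\langle v,\Sigma v\rangle/2}.$$
Take $v=(I+\Sigma)^{-1}y$ and multiply by the standard Gaussian density. This gives
$$\operatorname{Law}(z)\le\det(I+\Sigma)^{1/2}\,\mathsf g_\Sigma\le e^{T/2}\,\mathsf g_\Sigma .$$
The same bound holds for the law of $Z$, which is the case $\xi=0$. Choosing $p=\lceil8T(2q+T)/\delta^2\rceil$ proves both claims. ∎

### A.4 Representation by the Initial Filters

Let $w$ have the law of one row of $W^{(0)}$.

**Lemma A.5.** *For each level $j$ there is a function $\alpha_j$ with moderate supremum norm such that, for every block $Q$,*
$$\big\|g_Q-\mathbb E_w[\alpha_j(w)\operatorname{ReLU}(\langle w,\mathsf z_Q\rangle)]\big\|_{L_2}\le\eta^{3/2}.$$

*Proof.* By stationarity it suffices to treat one block. Let $z\in\mathbb R^M$ be $b/\sigma$ times the vector of block averages of $Y$ in $\mathcal P$. Then $z=\xi+Z'$, with $Z'$ standard Gaussian and independent of $X$. By (3) and $s/\sigma\le\sqrt U$, the signal $\xi$ is sub-Gaussian with a matrix of trace at most $C\rho^2U\log N\le\eta^{-2}$.

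Split $z=(z',z'')$ and $\xi=(\xi',\xi'')$ orthogonally as follows.

- If $\sigma\ge1$, let $z'$ be the coordinate along the constant vector. It is a multiple of the last entry of $\mathsf x_Q$. By Lemma A.1(3), $\xi''$ is sub-Gaussian with trace at most $C\rho^2\log(eM)\le\rho^3$.
- If $\sigma<1$, let $z'=z$ and $z''=0$. Here $b=s=1$ and $M\le25\rho^2$.

In both cases $z'$ involves at most $25\rho^2$ entries of $\mathsf x_Q$.

Let $\mathcal K=[-\eta^{-5},\eta^{-5}]^{M+1}$. Since $\sigma\le s/\eta$ and $s/b\le2\eta^{-3}$, each entry of $\mathsf x_Q$ is $5\eta^{-8}$-sub-Gaussian. Therefore
$$\mathbb P(\mathsf x_Q\notin\mathcal K)\le2\bar Me^{-\eta^{-2}/10}.\tag{8}$$

*Step 1: truncation.* Put $\zeta=\bar X_Q$ and
$$\mathcal A=\{\|\xi\|\le\eta^{-2},\ \|\xi''\|\le\rho^2,\ |\zeta|\le B\}.$$
Lemma A.2(1) gives $\mathbb P(\mathcal A^c)\le Ce^{-c\rho}$. Define $F(z)=\mathbb E[\zeta\mid z,\mathcal A]$ for all $z$ by Bayes' formula. Then $|F|\le B$. Its gradient is a posterior covariance of $\zeta$ and $\xi$, so $F$ is Lipschitz with constant $B\eta^{-2}\le\eta^{-3}$.

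The function $F$ minimizes the squared error on $\mathcal A$, and $g_Q=\mathbb E[\zeta\mid z]$. Hence
$$\mathbb E|F-g_Q|^2=\mathbb E|F-\zeta|^2-\mathbb E|g_Q-\zeta|^2\le\mathbb E\big[|F-\zeta|^2\mathbf 1_{\mathcal A^c}\big]\le\eta^4 .$$

*Step 2: functions of few variables.* When $\mathsf x_Q\in\mathcal K$, we have $\|z'\|_\infty\le\eta^{-10}$. Cover this cube by a grid of mesh $\eta^6$. It has at most $e^{\rho^3}$ nodes $t_l$. Let $\chi_l$ be the corresponding multilinear hat functions. On the cube,
$$\Big|F(z)-\sum_l\chi_l(z')F(t_l,z'')\Big|\le5\rho\eta^3\le\eta^2 .$$
Each $F(t_l,\cdot)/B$ has the form required by Lemma A.4. Apply that lemma with $L=\rho^2$, $T=\rho^3$ and $q=\lceil\rho^4\rceil$. Replacing all the functions $F(t_l,\cdot)$ by the resulting polynomials $P_l$ costs at most $5Be^{\rho^3}2^{-q}\le\eta^2$ in $L_2$.

As a polynomial in $z$, $P_l(z'')$ has degree $p\le\rho^{c_0}$ and moderate norm under $\mathcal N(0,I_M)$. There are at most $(M+1)^p$ orthonormal Hermite polynomials of degree at most $p$, and their monomial coefficients are $e^{O(p\log(p+1))}$. So $P_l$ has moderately many monomials, with moderate coefficients.

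Consequently, $\sum_l\chi_lP_l$ is a sum of moderately many functions, each involving at most $\rho^{c_0}$ entries of $\mathsf x_Q$. Each has moderate supremum norm and Lipschitz constant on $\mathcal K$.

*Step 3: sparse ReLU units.* Rescale one such function to $[-1,1]^{p'}$, with $p'\le\rho^{c_0}$, and extend it periodically by reflection. Its Fejér mean of order $\Omega$ has at most $(2\Omega+1)^{p'}$ terms, with coefficients bounded by the supremum norm. The uniform error is at most $Cp'(\log\Omega)/\Omega$ times the Lipschitz constant. A moderate $\Omega$ thus reaches any accuracy whose inverse is moderate.

Each trigonometric term is a function of a single linear form. Piecewise linear interpolation approximates it to the same accuracy by moderately many ReLU units. Using homogeneity and the constant entry of $\mathsf z_Q$, we obtain a sum
$$\sum_l\beta_l\operatorname{ReLU}(\langle w_l^\star,\mathsf z_Q\rangle)$$
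within $\eta^2$ of $\sum_l\chi_lP_l$ on $\mathcal K$. Here $\sum_l|\beta_l|\le\Lambda$ for a moderate $\Lambda\ge1$, and each $w_l^\star\in[-1,1]^{\bar M}$ has at most $\rho^{c_0}$ nonzero entries.

*Step 4: random filters.* The event $\mathcal W_l=\{\|w-w_l^\star\|_\infty\le\eta^2/\Lambda\}$ has probability at least $\frac14(\eta^2/2\Lambda\bar M)^{\rho^{c_0}}$. Thus
$$\alpha_j=\sum_l\beta_l\mathbf 1_{\mathcal W_l}/\mathbb P(\mathcal W_l)$$
is moderate. Since $\|\mathsf z_Q\|_1\le1$, the expectation in the statement is within $\eta^2$ of the sum in Step 3.

That expectation is bounded by $\|\alpha_j\|_\infty$ everywhere, and $\mathbb Eg_Q^4\le C\log^2N$. By (8), the event $\mathsf x_Q\notin\mathcal K$ contributes at most $\eta^2$ to the $L_2$ error. The total error is at most $6\eta^2\le\eta^{3/2}$. ∎

### A.5 Final Bound

Write $\theta=(a_j,v_j)_j$ for the output weights. Following the random feature argument of Rahimi and Recht (2008), define $\theta^\star$ by $v_j^\star=0$ and $a^\star_{j,r}=\alpha_j(W_r^{(0)})/\sqrt m$. Let $\Lambda=\sqrt K\max_j\|\alpha_j\|_\infty$. This is moderate, and $\|\theta^\star\|\le\Lambda$.

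The network with parameters $(\theta^\star,W^{(0)})$ is an average of $m$ independent terms bounded by $\Lambda$. Lemmas A.3 and A.5 therefore give
$$\big(\mathbb E\,\mathcal L(\theta^\star,W^{(0)})\big)^{1/2}\le\mathcal L_{\rm loc}^{1/2}+2\eta^{3/2}+\Lambda/\sqrt m .\tag{9}$$
This network does not depend on $\omega$. Moving $W$ by at most one in Frobenius norm changes each of its outputs by at most $\Lambda/\sqrt m$.

We now compare SGD with $\theta^\star$, using a device that Shamir (2018) introduced for residual networks. Let $\tau$ be the first $l$ with $\|W^{(l)}-W^{(0)}\|_F>1$. Let $\ell_l(\theta)$ be the loss at iteration $l$ with $W^{(l)}$ and $\omega^{(l)}$ held fixed. It is convex in $\theta$.

For $l<\tau$, the features at each pixel have squared norm at most $5$, so $\|\nabla_\theta\ell_l\|^2\le10\ell_l$. Hence, for every $\theta$,
$$\|\theta^{(l+1)}-\theta\|^2\le\|\theta^{(l)}-\theta\|^2-2\gamma(1-5\gamma)\ell_l(\theta^{(l)})+2\gamma\ell_l(\theta).\tag{10}$$

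*The filters stay close to their initialization.* Put $T_n=\sum_{l<n}\ell_l(0)$, so that $\mathbb ET_n\le Cn\log N$. Taking $\theta=0$ in (10) gives
$$\|\theta^{(l)}\|^2\le2\gamma T_n\quad(l\le\tau\wedge n),\qquad\sum_{l<\tau\wedge n}\ell_l(\theta^{(l)})\le2T_n .$$
Also $\|\nabla_W\ell_l\|_F\le\|\theta^{(l)}\|\big(2\ell_l(\theta^{(l)})/m\big)^{1/2}$. By Cauchy–Schwarz,
$$\|W^{(\tau\wedge n)}-W^{(0)}\|_F\le\sqrt8\,\gamma^{3/2}T_n\sqrt{n/m}\le3T_nn^{-5/4}.$$
Markov's inequality yields $\mathbb P(\tau\le n)\le Cn^{-1/4}\log N$.

*Excess risk.* If $\theta$ is determined by the past, then
$$2\,\mathbb E[\ell_l(\theta)\mid\text{past}]=r^\star+\mathcal L(\theta,W^{(l)},\omega^{(l)}),$$
where $r^\star\le C\log N$ is the Bayes risk. Take $\theta=\theta^\star$ in (10), sum over $l<\tau\wedge n$, and use (9). We obtain
$$(1-5\gamma)\,\mathbb E\big[\mathbf 1_{J<\tau}\mathcal L(f^{(J)})\big]\le\Big(\mathcal L_{\rm loc}^{1/2}+2\eta^{3/2}+\frac{2\Lambda}{\sqrt m}\Big)^2+\frac{\Lambda^2+5r^\star}{\sqrt n}.$$
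By (6) and Jensen's inequality, clipping increases $\mathcal L^{1/2}$ by at most $\eta^5$. On $\{J\ge\tau\}$ we use the bound $\mathcal L(\hat f)\le CB^2$.

Finally, $\mathcal L_{\rm loc}\le C\log N$ and $\Lambda$ is moderate. For a sufficiently large universal $C_0$, all remainder terms together contribute at most $\eta$ to $(\mathbb E\mathcal L(\hat f))^{1/2}$. ∎

## B Generation Error

### B.1 Proof of Proposition 3.2

The hierarchy in Step 1 and its percolation representation follow Lacker et al. (2024). Lacker and Zhou (2025) use a related method for Langevin Monte Carlo.

Let $\mathsf W$ be a Brownian motion in $\mathbb R^{\mathbb T}$, and let $\mathbb P$ be the law of $\mathsf Y_u=uX+\mathsf W_u$ on $[0,u_K]$. Let $\mathbb Q$ be the law of the solution of
$$\mathrm d\mathsf Y_u=\mathsf b_u\,\mathrm du+\mathrm d\mathsf W_u,\qquad\mathsf Y_0=0,\qquad\mathsf b_u=f_j(\mathsf Y_{u_j}/u_j)\ \text{ for }u\in[u_j,u_{j+1}).$$
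The variable $\mathsf Y_{u_K}/u_K$ has law $\pi^{\sigma_K}$ under $\mathbb P$ and law $\hat\pi$ under $\mathbb Q$. Put $R(u)=3\rho s_j$ on $[u_j,u_{j+1})$. This function is nonincreasing.

Let $\mathcal F_u^A$ be generated by the coordinates in $A$ up to time $u$. Let $H_u(A)$ be the relative entropy of $\mathbb P$ with respect to $\mathbb Q$ on $\mathcal F_u^A$. Set
$$e_i(u)=\mathbb E_{\mathbb P}\big|\mathbb E[X_i\mid\mathcal F^{\mathbb T}_u]-\mathsf b_{u,i}\big|^2 .$$

*Step 1: the hierarchy.* We use the innovation theorem (Liptser and Shiryaev, 2001, Theorems 7.12–7.13). It states that a Brownian motion with square-integrable drift, viewed in its own filtration, is a Brownian motion whose drift is the conditional expectation of the original one. Its density with respect to Wiener measure is the corresponding Girsanov exponential.

Apply this to the coordinates in $A$ under both laws. For almost every $u$,
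$$\partial_uH_u(A)=\frac12\sum_{i\in A}\mathbb E_{\mathbb P}\big|\mathbb E[X_i\mid\mathcal F^A_u]-\mathbb E_{\mathbb Q}[\mathsf b_{u,i}\mid\mathcal F_u^A]\big|^2 .$$
Add and subtract $\mathbb E_{\mathbb P}[\mathsf b_{u,i}\mid\mathcal F_u^A]$. By Jensen's inequality, the first difference has second moment at most $e_i(u)$.

The variable $\mathsf b_{u,i}$ is bounded by $B$ and is $\mathcal F_u^{A^i}$-measurable, where $A^i=A\cup\mathbb B(i,R(u))$. Conditional Pinsker and the chain rule bound the second moment of the other difference by $2B^2(H_u(A^i)-H_u(A))$. Therefore
$$\partial_uH_u(A)\le\sum_{i\in A}e_i(u)+2B^2\sum_{i\in A}\big(H_u(A^i)-H_u(A)\big).\tag{11}$$

Run a set-valued Markov process backward in time from $A_{u_K}=S$, in which each $i\in A_u$ adds $\mathbb B(i,R(u))$ at rate $2B^2$. The last term of (11) is its generator applied to $H_u$. Hence $\frac{\mathrm d}{\mathrm du}\mathbb EH_u(A_u)\le\mathbb E\sum_{i\in A_u}e_i(u)$. Since $H_0=0$,
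$$H_{u_K}(S)\le\int_0^{u_K}\sum_ip_i(u)e_i(u)\,\mathrm du,\qquad p_i(u)=\Pr(i\in A_u).\tag{12}$$

*Step 2: the region of influence at each scale.* The jump rates imply
$$-\partial_up_l\le2B^2\sum_{|i-l|\le R(u)}p_i .$$
Fix $u_*$. For $u\ge u_*$ we have $R(u)\le R(u_*)$, so
$$\exp\Big(2eB^2\int_u^{u_K}(2R(v)+1)^2\,\mathrm dv-\frac{\operatorname{dist}(l,S)}{R(u_*)}\Big)$$
is a supersolution of this linear system. It dominates $\mathbf 1_S(l)$ at time $u_K$. By comparison, and since $u_*$ is arbitrary,
$$p_l(u)\le\min\big\{1,e^{A_0-\operatorname{dist}(l,S)/R(u)}\big\},\qquad A_0=CB^2\rho^2\eta^2K\le C\rho^3(U\log N)^2.$$
The sum of this upper bound over $l$ is at most $C|S|(1+A_0)^2R(u)^2$.

On $[u_j,u_{j+1})$, the function $i\mapsto e_i(u)$ is periodic with period $b_j'\le R(u)$. The upper bound on $p_l$ varies by a factor at most $e$ within a period cell. Writing $\bar e=\frac1d\sum_ie_i$, we conclude that
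$$\sum_ip_i(u)e_i(u)\le C|S|(1+A_0)^2R(u)^2\,\bar e(u).$$

*Step 3: discretization.* Let $\mathsf m(u)=\mathbb E\operatorname{Var}(X_o\mid\mathsf Y_u)$. The process $\mathbb E[X\mid\mathcal F_u^{\mathbb T}]=\mathbb E[X\mid\mathsf Y_u]$ is a martingale. By orthogonality of its increments,
$$\bar e(u)\le\mathcal E_j+\mathsf m(u_j)-\mathsf m(u_{j+1})\qquad\text{on }[u_j,u_{j+1}),$$
where $\mathcal E_0=0$ because $X$ is centered. The product $h_jR(u_j)^2=9\rho^2\eta^2$ is constant, so the differences telescope in (12):
$$H_{u_K}(S)\le C|S|(1+A_0)^2\rho^2\eta^2\big(K\mathcal L(f)+\log N\big).$$
The bound $\eta^2K\le CU\log N$ and data processing complete the proof. ∎

### B.2 Proof of Proposition 3.1

We use the Brascamp–Lieb inequality (1976). If a density $e^{-\Phi}$ satisfies $\nabla^2\Phi\succeq\mathsf C^{-1}$ for a positive definite matrix $\mathsf C$, then $\operatorname{Var}(F)\le\mathbb E\langle\nabla F,\mathsf C\nabla F\rangle$.

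*Assumption 1 and smoothing.* Write $\pi\propto e^{-\Phi}$. The bounds on $V$ give $\Gamma^{-1}\preceq\nabla^2\Phi\preceq CI$ for a suitable $\nu(\kappa,r_0)$. Summing the coordinates of $\mathbb E\nabla\Phi(X)=0$ gives $\sum_i\mathbb EX_i=0$, so $X$ is centered by stationarity. Every exponential tilt of $\pi$ has covariance at most $\Gamma$, which proves Assumption 1.

The relative entropy of $\pi$ with respect to its translate by $v$ is $\mathbb E[\Phi(X-v)-\Phi(X)]\le C\|v\|^2$. Take $v=\sigma Z_S$, extended by zero, and use convexity of relative entropy. This gives $\mathrm{KL}(\pi_S\|\pi_S^\sigma)\le C|S|\sigma^2$.

*Decay of the Jacobian.* We use exponential weights in the manner of Combes and Thomas (1973). Let $s=s(\sigma)$ and $\mathcal H=\Gamma^{-1}+\sigma^{-2}I$. Let $A$ be any average of Hessians of the posterior potential $\Phi(x)+\|x-y\|^2/2\sigma^2$. It is symmetric, has range $r_0$, and has bounded off-diagonal entries. Moreover, $A\succeq\mathcal H$ and $A\succeq(N^{-2}+\sigma^{-2})I\succeq s^{-2}I$.

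Put $\psi_i=c_1|i-o|/s$, and regard $e^\psi$ as a diagonal matrix. For a sufficiently small constant $c_1$,
$$\langle z,e^\psi Ae^{-\psi}z\rangle=\sum_{i,l}A_{il}\cosh(\psi_i-\psi_l)z_iz_l\ge\langle z,Az\rangle-\frac{Cc_1^2}{s^2}\|z\|^2\ge\frac12\langle z,\mathcal Hz\rangle .$$

Couple synchronously the Langevin diffusions for the posteriors given $y$ and $y+\delta\mathbf 1_o$, starting from the same point. Let $z$ be their difference multiplied by $e^\psi/\delta$. Then $\dot z=-e^\psi Ae^{-\psi}z+\sigma^{-2}\mathbf 1_o$, for a time-dependent matrix $A$ as above. Consequently,
$$\frac12\frac{\mathrm d}{\mathrm dt}\|z\|^2\le-\frac12\langle z,\mathcal Hz\rangle+\frac{z_o}{\sigma^2}\le-\frac{\|z\|^2}{4\sigma^2}+\frac{(\mathcal H^{-1})_{oo}}{\sigma^4}.$$
So $\|z\|^2\le4(\mathcal H^{-1})_{oo}/\sigma^2$ at all times. We also have $(\mathcal H^{-1})_{oo}\le\min\{\Gamma_{oo},\sigma^2\}$.

Let time tend to infinity, and then let $\delta\to0$. The Jacobian $\nabla D_\sigma=\sigma^{-2}\operatorname{Cov}(X\mid Y)$ is symmetric, so we obtain, uniformly in $y$,
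$$\|e^\psi\nabla(D_\sigma)_o(y)\|^2\le\frac{C\log N}{\max\{1,\sigma\}^2}.\tag{13}$$

*Assumption 2.* Brascamp–Lieb gives $\operatorname{Cov}(X\mid Y)\preceq\mathcal H^{-1}$. Hence
$$-\nabla^2\log\pi^\sigma\succeq\sigma^{-2}I-\sigma^{-4}\mathcal H^{-1}=(\Gamma+\sigma^2I)^{-1}.$$
Let $O$ be the complement of $\mathbb B(o,rs)$. The inverse of the $O\times O$ block of $(\Gamma+\sigma^2I)^{-1}$ is a Schur complement, so it is at most the $O\times O$ block of $\Gamma+\sigma^2I$.

Apply Brascamp–Lieb conditionally on $Y_{O^c}$. With $v=\mathbf 1_O\nabla(D_\sigma)_o(Y)$,
$$\mathcal R(\sigma,r)\le\mathbb E\langle v,(\Gamma+\sigma^2I)v\rangle\le\mathbb E\big[C(\log N)\|v\|_1^2+\sigma^2\|v\|^2\big].$$
We have $\psi\ge c_1r$ on $O$ and $\sum_{i\in O}e^{-2\psi_i}\le Cs^2e^{-c_1r}$. Cauchy–Schwarz, (13) and $s\le\max\{1,\sigma\}$ now give $\mathcal R(\sigma,r)\le C(\log N)^2e^{-c_1r}$. ∎

### B.3 Proof of Theorem 3.2

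We have $U\log N\le\Theta^4\le1/\eta$ and $\rho=144\log^2\Theta$. For small $\varepsilon_0$, Assumption 2 gives $\mathcal L_{\rm loc}\le\eta^2$. Taking $C_0'=2C_0+1$, Theorem 3.1 gives $\mathbb E\mathcal L(\hat f)\le4\eta^2$.

The family $\hat f$ is scale-local and bounded by $B$. Proposition 3.2 holds simultaneously for all $S$, so
$$\mathbb E\max_{|S|\le k}\mathrm{KL}\big(\pi_S^{\sigma_K}\|\hat\pi_S\big)\le Ck\rho^8\Theta^{20}\eta^2\le C\rho^8\Theta^{-2}\varepsilon^2 .$$
By Pinsker's and Jensen's inequalities, the expected maximal total variation is at most $\varepsilon/2$.

For the fields (5), Proposition 3.1 also gives $\mathrm{TV}(\pi_S,\pi_S^{\sigma_K})\le C\sqrt{k/U}\le\varepsilon/2$. ∎

## C Proofs of the Lower Bounds

### C.1 Proof of Proposition 4.1

Take $\pi=\delta_0$. When $\sigma_j>N/\rho$, let $f_j$ be the constant image $\mathbf 1$. At the other levels, let $f_j(y)_i$ be the indicator that the average of $y$ on $\mathbb B(i,3\rho s_j)$ exceeds $1/2$. This family is scale-local.

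At levels of the second kind, the ball contains at least $\rho^2\sigma_j^2$ pixels. The averaged noise then has variance at most $\rho^{-2}$, so $\mathcal E_j\le e^{-\rho^2/8}$. Since $\rho=\log^2N$,
$$\mathcal L_a(f)\le\eta^2K\big((N/\rho)^{a-2}+e^{-\rho^2/8}\big)=N^{a-2+o(1)}.$$

Now consider the sampler that uses the drift $\mathbf 1$ at every level $j\ge1$. Its state $\Xi_j/u_j$ is Gaussian with mean $(1-u_1/u_j)\mathbf 1$ and covariance $\sigma_j^2I$. At levels of the second kind, $u_1/u_j\le1/4$. All the indicators therefore equal one along its trajectory, except with probability at most $dKe^{-\rho^2/32}=o(1)$.

On that event it coincides with the sampler driven by $f$. Hence $\hat\pi_{\{o\}}$ is within $o(1)$ of $\mathcal N(1,\sigma_K^2)$ in total variation. Since $\sigma_K\le1$, its distance from $\mathcal N(0,\sigma_K^2)$ is at least $0.38-o(1)$. ∎

### C.2 Proof of Proposition 4.2

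Translations and the global sign change generate a group of order $2d$ acting on $\{-1,1\}^{\mathbb T}$. Each nonidentity element fixes at most $2^{d/2}$ points. For large $N$, we can therefore form $J_0\ge2^d/(10d)$ disjoint pairs of orbits of size $2d$.

Start from the uniform law. In each pair, move all the mass to one of the two orbits, chosen by an independent fair coin. Call the result $\mu$, and set
$$\pi=(1-e^{-N})\delta_0+e^{-N}\mu .$$

The law $\mu$ is stationary, symmetric, and at most twice the uniform law. Thus
$$\mathbb Ee^{\langle v,X\rangle}=\mathbb E\cosh\langle v,X\rangle\le2e^{\|v\|^2/2}-1\le e^{\|v\|^2}.$$
Since $\Gamma\succeq2I$ when $\nu^2=18$, Assumption 1 holds. Assumption 2 holds because $\mathcal R(\sigma,r)\le\mathbb EX_o^2=e^{-N}$ for all $r$, and $\mathcal R(\sigma,r)=0$ for $r\ge N$.

With at most $J_0/2$ samples, at least half of the pairs are unobserved, and their coins remain fair given the data. On each such pair, any estimate of $\pi$ has expected $\ell^1$ error at least $4d\,2^{-d}e^{-N}$. Its expected total variation error is therefore at least $e^{-N}/10=2\varepsilon$.

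An estimate of $\pi^{\sigma_K}$ yields an estimate of $\pi$ by rounding each pixel to $\{-1,0,1\}$. The additional error is at most $2de^{-U/8}<\varepsilon$. Accuracy $\varepsilon$ thus requires more than $J_0/2\ge e^{cN^2}$ samples. Finally, $\log\Theta\le2N$ for large $N$. ∎
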